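# Preserving Action Gaps Is an Affine Condition on the Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed evaluator takes one step in the true environment and then continues in a model. Anonymous (2026, Theorem 5) showed that a finite linear test decides whether this evaluator orders actions correctly for all rewards and stationary policies. We give a shorter proof of the full theorem. The Bellman matrices of all policies agree on the value errors that no action comparison detects. One baseline policy can therefore recognize these errors, and gap preservation becomes an affine equation in the action probabilities. The test says that the coefficients of this equation vanish. The equivalence needs only uniqueness of solutions to Bellman equations.

## 1 Introduction

The size of a comparison error depends nonlinearly on the policy. Deciding whether it vanishes is easier than computing it.

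A two-state model shows the difference. State $x$ has actions $a$ and $b$, which lead to $x$ with probabilities $1/4$ and $3/4$. State $y$ has one action, which leads to $x$ with probability $1/2$. The continuation model replaces all three probabilities by $1/2$, and the discount is $1/2$. Suppose the policy selects $b$ with probability $t$, and its mean reward at $x$ exceeds that at $y$ by $d$. Mixed evaluation then misstates the $b$-minus-$a$ gap by

$$\frac{(1-2t)\,d}{4(9-2t)} \tag{1}$$

(Appendix A.2). The denominator comes from solving a Bellman equation and has no effect on the zeros. The affine factor $1-2t$ alone decides whether the gap is correct for every reward.

Does every finite model have such a factor? Lemma 2 shows that it does, with a matrix in place of the scalar. Reading off its coefficients proves Theorem 1, the compatibility theorem of Anonymous (2026). Corollary 3 records a by-product: when the test fails, almost every policy admits a strict reversal.

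## 2 From a continuation model to a finite test

**The two evaluators.** Take $n$ states and $m$ state–action pairs, with at least one action at each state. Fix $0<\gamma<1$ and row-stochastic matrices $P,B\in\mathbb R^{m\times n}$, the environment and the continuation model. Put $E=B-P$, and write $P_{sa}$ and $E_{sa}$ for rows. A stationary randomized policy $\pi$ acts on $q\in\mathbb R^m$ by $(\Pi_\pi q)(s)=\sum_a\pi(a\mid s)q(s,a)$. Deterministic policies are included.

For $X\in\{P,B\}$, the matrix $I-\gamma\Pi_\pi X$ is invertible because $\|\gamma\Pi_\pi X\|_\infty=\gamma<1$. A reward $r\in\mathbb R^m$ thus determines state values, true action values, and mixed action values through

$$(I-\gamma\Pi_\pi X)V_X^\pi=\Pi_\pi r,\qquad Q_P^\pi=r+\gamma PV_P^\pi,\qquad Q_G^\pi=r+\gamma PV_B^\pi. \tag{2}$$

**The test.** Fix any deterministic baseline policy $\pi_0$, with actions $a_0(s)$ and matrix $\Pi_0$. Let $Cq$ list the gaps $q(s,a)-q(s,a_0(s))$ over all nonbaseline pairs. If these gaps vanish, averaging $q$ over actions gives the same result under every policy:

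$$Cq=0\quad\Longrightarrow\quad \Pi_\pi q=\Pi_0q. \tag{3}$$

With $e_s$ the coordinate vector of state $s$, define

$$O=CP(I-\gamma\Pi_0P)^{-1},\qquad J=\{s:Oe_s\ne0\},\qquad F=\begin{pmatrix}O\Pi_0\\ C_J\end{pmatrix},$$

where $C_J$ consists of the rows of $C$ belonging to states in $J$.

**Theorem 1** (Comparison compatibility; Anonymous, 2026, Theorem 5)**.** *For arbitrary stochastic $P$ and $B$, these conditions are equivalent:*

1. *For all $r$ and $\pi$, the vectors $Q_G^\pi$ and $Q_P^\pi$ rank the actions at each state identically, with the same ties.*
2. *For all $r$ and $\pi$, we have $CQ_G^\pi=CQ_P^\pi$.*
3. *$FE=0$.*

*When $P,B,\gamma$ are rational, one can build $F$ and decide condition 3 in polynomial time, factoring only the matrix $I-\gamma\Pi_0P$.*

## 3 Why does one baseline policy suffice?

A value error $z$ leaves all gaps unchanged exactly when $CPz=0$. The matrix $O$ recognizes such errors, whichever policy produced them.

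**Lemma 2** (One test for every policy)**.** *If $(I-\gamma\Pi_\pi P)z=f$, then $CPz=0$ if and only if $Of=0$.*

*Proof.* Let $z_0$ solve $(I-\gamma\Pi_0P)z_0=f$, so that $Of=CPz_0$. By Eq. (3), the matrices of the two systems agree on $\ker CP$. If either $z$ or $z_0$ lies in $\ker CP$, it therefore solves both systems, and uniqueness gives $z=z_0$. □

*Proof of Theorem 1.* Subtracting the equations in (2) gives

$$(I-\gamma\Pi_\pi P)(V_B^\pi-V_P^\pi)=\gamma\Pi_\pi EV_B^\pi,\qquad Q_G^\pi-Q_P^\pi=\gamma P(V_B^\pi-V_P^\pi).$$

By Lemma 2, for each reward and policy,

$$\boxed{CQ_G^\pi=CQ_P^\pi\quad\Longleftrightarrow\quad O\Pi_\pi E\,V_B^\pi=0.} \tag{4}$$

Since action probabilities sum to one,

$$O\Pi_\pi E=O\Pi_0E+\sum_s\sum_{a\ne a_0(s)}\pi(a\mid s)\,(Oe_s)\big(E_{sa}-E_{s,a_0(s)}\big). \tag{5}$$

Each coefficient in the sum is a column times a row, so it is zero exactly when $s\notin J$ or $E_{sa}=E_{s,a_0(s)}$. Thus *$FE=0$ says precisely that the constant term and all coefficients in Eq. (5) vanish.*

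**3 implies 2.** Equation (5) gives $O\Pi_\pi E=0$ for every $\pi$. Apply Eq. (4).

**2 implies 1.** The gaps to the baseline action determine all gaps at a state.

**1 implies 3.** Fix $\pi$. For $u\in\mathbb R^n$, take the reward

$$r_u(s,a)=u(s)-\gamma P_{sa}u. \tag{6}$$

Then $\Pi_\pi r_u=(I-\gamma\Pi_\pi P)u$, so $V_P^\pi=u$ and $Q_P^\pi(s,a)=u(s)$. All actions at each state tie under $Q_P^\pi$, and by condition 1 they also tie under $Q_G^\pi$. Equation (4) gives $O\Pi_\pi E\,V_B^\pi=0$. As $u$ varies,

$$V_B^\pi=(I-\gamma\Pi_\pi B)^{-1}(I-\gamma\Pi_\pi P)u \tag{7}$$

ranges over $\mathbb R^n$. Hence $O\Pi_\pi E=0$ for every $\pi$. Taking $\pi=\pi_0$ shows that the constant term in Eq. (5) is zero. Changing $\pi_0$ only at $s$, to action $a$, then shows that the coefficient of $\pi(a\mid s)$ is zero.

**Running time.** Gaussian elimination factors and inverts a nonsingular rational matrix in time polynomial in its binary length (Edmonds, 1967; Schrijver, 1986, Section 3.3). Apply it to $I-\gamma\Pi_0P$. Forming $O$, $J$, $F$, and $FE$ then takes a fixed number of matrix products and entrywise zero tests. □

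## 4 From ties to strict reversals

The proof uses the ties in condition 1. The original argument also shows that a gap error can be turned into a strict reversal. That conclusion remains available, and it can be stated one policy at a time.

**Corollary 3** (What one policy detects)**.** *For a fixed policy $\pi$, these conditions are equivalent:*

- *(a) $O\Pi_\pi E=0$.*
- *(b) $CQ_G^\pi=CQ_P^\pi$ for every reward.*
- *(c) No reward gives an action pair strictly opposite orders under $Q_G^\pi$ and $Q_P^\pi$.*
- *(d) $CQ_G^\pi=0$ for each of the $n$ rewards $r_{e_1},\dots,r_{e_n}$.*

*If they fail, some reward gives $CQ_G^\pi=-CQ_P^\pi\ne0$. If $FE\ne0$, they fail for Lebesgue-almost every policy.*

**Proof idea.** Start from a reward whose true ties are broken by mixed evaluation. Subtracting half of each mixed gap from the reward makes the two gap vectors opposite. The last claim holds because Eq. (5) is affine. Appendix A.1 gives the details.

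Exceptional policies can occur, even with full support. In Eq. (1), the uniform policy preserves the gap for every reward, and no other policy does.

## 5 Related work

Theorem 1 and the matrix $F$ are due to Anonymous (2026), who obtain $Q_G^\pi$ as the fixed point of an outcome-dependent eligibility trace. Their Appendices B.1–B.2 contain the only earlier proof we know. It reduces gap preservation to

$$CP(I-\gamma\Pi_\pi P)^{-1}\Pi_\pi E=0\qquad\text{for all }\pi,$$

which still has the policy inside an inverse. It shows that the zero columns of $CP(I-\gamma\Pi_\pi P)^{-1}$ do not depend on $\pi$, and then proves necessity and sufficiency by separate evaluation arguments. Lemma 2 applies the reasoning behind that zero-column lemma to the entire kernel. This removes the policy from the inverse, so neither evaluation argument is needed (Table 1).

Table 1: **Steps in the two proofs.** References in the middle column are to Anonymous (2026).

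| Task | Original proof | This proof |
|---|---|---|
| Pass from orders to gaps | Prescribe a value, then tune a reward perturbation (Lemma B.1) | Use the reward in Eq. (6) |
| Make the condition linear in $E$ | Subtract Bellman equations, then apply two resolvent identities (Eq. (B.3)) | Subtract Bellman equations |
| Change the policy | Invariance of zero columns (Lemma B.2) | Lemma 2 |
| Show the test is necessary | Treat columns of $E$ as rewards and evaluate one-state deviations (Eq. (B.4)) | Read the coefficients of Eq. (5) |
| Show the test is sufficient | Locate the support of a Bellman residual under randomized policies | Read the same coefficients |

Our form of the Bellman subtraction and the expression in Eq. (5) both occur later in that paper, in the proof of its Proposition B.4. There they give an upper bound on comparison error. The two-way statement in Eq. (4) is what lets them prove the whole theorem.

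The remaining ingredients are also familiar. The rewards in Eq. (6) are expected potential-shaping terms (Ng et al., 1999). Batra (2026, Lemma 3.1) uses them to force ties when classifying models that govern every transition, and we use them in the same way. Subtracting Bellman equations is the usual route to the simulation lemma of Kearns & Singh (2002). Grimm et al. (2020) use linearity in the policy to extend value equivalence to larger policy classes.

Up to sign, $O$ is the matrix with which Ng & Russell (2000) describe the state rewards that make a policy optimal. Its kernel consists of the state rewards that make every action optimal, a subspace also studied by Batra (2026, Section 4). Lemma 2 says that any policy recognizes this subspace. Our contribution is its application to the mixed evaluation error.

## 6 Scope and conclusion

The proof covers the original statement in full: arbitrary finite action sets, all stationary randomized policies, any deterministic baseline, and no condition on rank or support. As in that statement, $B$ is fixed before the reward and policy vary, and rewards range over all state–action vectors. We do not revisit the source's separate results on trace operators or policy-dependent coefficients.

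A policy preserves every gap for every reward exactly when $O\Pi_\pi E=0$. This equation is affine in the policy, and the finite test checks its coefficients.

## AI use statement

This note was written by an AI system. Its proofs have not been machine-checked.

## A Fixed-policy proofs and calculations

This appendix proves Corollary 3 and verifies Eq. (1). Theorem 1 uses neither.

### A.1 What one policy detects

*Proof of Corollary 3.* Equation (4) shows that (a) implies (b), and (b) clearly implies (c).

Assume (d). Each reward $r_{e_i}$ has $CQ_P^\pi=0=CQ_G^\pi$, so Eq. (4) gives $O\Pi_\pi E\,V_B^\pi=0$. By Eq. (7), these $n$ vectors $V_B^\pi$ form a basis. This proves (a).

Now suppose (d) fails at $r=r_{e_i}$. Put $q=Q_G^\pi$, so that $Cq\ne0$ while $CQ_P^\pi=0$. Define

$$h(s,a)=q(s,a)-(\Pi_\pi q)(s).$$

Then $\Pi_\pi h=0$ and $Ch=Cq$. Replacing $r$ by $r-h/2$ leaves both state values in Eq. (2) unchanged. The true gaps become $-Cq/2$ and the mixed gaps become $Cq/2$. Thus (c) fails, which completes the equivalence and gives the stated reward.

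Finally, parameterize policies by their nonbaseline probabilities. These fill a full-dimensional polytope in $\mathbb R^{m-n}$. If $FE\ne0$, some entry of Eq. (5) is an affine function that is not identically zero. Its zero set is empty or a hyperplane, and it contains every policy satisfying (a). □

### A.2 The opening example

Order the states as $x,y$, and list the actions $a,b$ at $x$ before the action at $y$. Then

$$P=\begin{pmatrix}1/4&3/4\\3/4&1/4\\1/2&1/2\end{pmatrix},\qquad B=\begin{pmatrix}1/2&1/2\\1/2&1/2\\1/2&1/2\end{pmatrix},\qquad\gamma=\tfrac12.$$

Write $\Delta_X=V_X^\pi(x)-V_X^\pi(y)$. Subtracting the Bellman equations at the two states gives

$$\Delta_B=d,\qquad \Delta_P=d+\frac{2t-1}{8}\Delta_P,\qquad\text{so}\qquad\Delta_P=\frac{8d}{9-2t}.$$

With baseline $a$, we have $CP=\tfrac12(1,-1)$. The gap error is therefore $\tfrac14(\Delta_B-\Delta_P)$, which is Eq. (1). Also

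$$O=\tfrac49(1,-1),\qquad O\Pi_\pi E=\frac{1-2t}{9}\,(1,-1),$$

so Eq. (5) recovers the affine factor directly.
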